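\documentclass[runningheads,envcountsect,envcountsame]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,enumerate,framed,times}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\spnewtheorem{definitionrm}[theorem]{Definition}{\bfseries}{\normalfont}
\spnewtheorem{examplebf}[theorem]{Example}{\bfseries}{\normalfont}

\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\ud}{\triangleq}
\newcommand{\es}{\varnothing}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\asem}[1]{\llbracket #1\rrbracket^{\sharp}}
\newcommand{\tri}[3]{[#1]\;#2\;[#3]}
\newcommand{\ptri}[3]{\vdash_A[#1]\;#2\;[#3]}
\newcommand{\cm}[1]{\mathtt{#1}}
\newcommand{\lay}[2]{\langle #1,#2\rangle}
\newcommand{\LCL}{\mathrm{LCL}}
\newcommand{\LCK}{\mathrm{LCK}}
\newcommand{\Sign}{\mathrm{Sign}}
\newcommand{\Const}{\mathrm{Const}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\Oct}{\mathrm{Oct}}
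\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\Ok}{\mathrm{Ok}}

\begin{document}

\title{Local Completeness Logic with the Limit Rule\\
Is $\Sigma^1_1$-Complete over Signs and Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Local Completeness Logic couples an under-approximation of a program with an
over-approximation in an abstract domain. Milanese and Ranzato formulated it on
Kleene algebra with tests and proved it complete when an infinitary rule (limit)
is added and the atomic commands are globally complete. We study how far the
second hypothesis can be weakened. We consider integer programs with linear
guards and affine or nondeterministic assignments, over a fixed, sufficiently
large set of variables. For the sign, constant, interval, octagon and affine
domains, validity of triples is in $\Pi^0_2$, whereas we show that provability
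with (limit) is $\Sigma^1_1$-complete. Hardness holds for one fixed program with
loops nested to depth two, while at depth one provability is arithmetical. Hence
no arithmetical, or even $\Pi^1_1$, hypothesis in the completeness theorem covers
all the provable triples. Moreover, some triples can be proved only with a
non-hyperarithmetical assertion. The problem remains $\Sigma^1_1$-hard if the
prover may choose any countable domain that represents the empty set. This rests
on a two-variable triple that is valid in every domain and provable in no such
domain.
\end{abstract}

\section{Introduction}

Abstract interpretation~\cite{CC77} over-approximates the reachable states of a
program and may raise false alarms. Incorrectness logic~\cite{OHearn20}
under-approximates them and may miss errors. The local completeness logic $\LCL$
of Bruni, Giacobazzi, Gori and Ranzato~\cite{BGGR21,BGGR23} does both at once. It
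is parameterized by an abstract domain $A$, and a provable triple $\tri{P}{t}{Q}$
guarantees that the states reachable by $t$ from $P$ lie between $Q$ and its
abstraction $A(Q)$. The price is a proof obligation at each atomic command: the
domain must be \emph{locally complete}, that is, lose no precision on the
assertion to which the command is applied.

Milanese and Ranzato~\cite{MR22} recast this logic on Kleene algebra with tests
(KAT)~\cite{Kozen97}. Their system $\LCK$ has two finitary rules for loops, (rec)
and (iterate). They prove that every valid triple is derivable provided that
\begin{enumerate}[{\rm (A)}]
\item a third, infinitary loop rule (limit) is added, and
\item the atoms of the program are \emph{globally} complete, that is, locally
complete on every assertion.
\end{enumerate}

\paragraph{\textbf{The Problem.}}
Hypothesis (B) is the very requirement that local completeness was designed to
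avoid, so one would like to weaken it. It cannot simply be removed: Bruni et
al.~\cite{BGGR21,BGGR23} show that, in a Turing complete language, every
non-trivial domain has a valid triple that is not provable. This leaves two
possibilities open. First, (B) might be replaced by a manageable condition that
says exactly which valid triples are provable. Second, as the unprovable triple
depends on the domain, one might always recover a proof by moving to a better
domain, in the spirit of abstract interpretation repair~\cite{BGGR22}.

The first question is about the complexity of provability. Earlier
recursion-theoretic work concerns the \emph{semantic} properties of global
completeness~\cite{GLR15,BGGGP20} and local completeness, which Carpenter and
Giacobazzi~\cite{CG26} recently studied at the level $\Pi^0_2$ of the
arithmetical hierarchy. Other work changes the logic: Ascari, Bruni and
Gori~\cite{ABG23} add rules that switch domain inside a derivation, and Baldan et
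al.~\cite{BBRR26} give a relatively complete logic for abstract interpretation
with a different notion of validity. We know of no earlier classification of
provability in the system with (limit).

\paragraph{\textbf{Contributions.}}
We rule out both possibilities for the system $\LCK$ with (limit). We work in the
relational KAT of integer programs with linear guards and affine or
nondeterministic assignments, over a fixed, sufficiently large set of variables.
Pre- and postconditions of input triples are guards. A domain is \emph{strict} if
it represents the empty set.
\begin{itemize}
\item For the sign, constant, interval, octagon and affine domains, provability
is $\Sigma^1_1$-complete (Theorem~\ref{thm:main}). Hardness holds for one program
of star height two, with the empty postcondition, on triples that are all valid.
\item In the same domains, validity is in $\Pi^0_2$, and for signs with the empty
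postcondition it is decidable. Provability is arithmetical at star height one,
without (limit), or with (limit) as the only loop rule (Theorem~\ref{thm:upper}).
\item Consequently, in these domains every $\Pi^1_1$ replacement for (B) misses
infinitely many provable triples. Moreover, there is a provable triple each of
whose derivations contains a non-hyperarithmetical assertion
(Corollary~\ref{cor:main}).
\item One two-variable triple is valid in every domain, while a strict domain
that proves it must have $2^{\aleph_0}$ elements, as many as the concrete domain.
Without (limit), no strict domain proves it (Theorem~\ref{thm:uncountable}).
\item It is $\Sigma^1_1$-hard to tell whether a triple is provable in
\emph{some} countable strict domain (Theorem~\ref{thm:gap}).
\end{itemize}

The lower bound comes from the interplay of the three loop rules. We build an
inner loop that can be proved only by (rec) and (iterate), so that a derivation
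retains finitely many of its infinitely many outcomes. We place it in an outer
loop that can be proved only by (limit), and whose proof obligations fail as soon
as no retained state survives. A derivation then selects an infinite, finitely
branching subtree of a given computable tree, and K\"onig's lemma yields an
infinite path. Thus provability detects infinite runs, although validity refers
only to finite ones.

Two ingredients are borrowed. Producing incompleteness by testing for a state in
$A(P)\setminus P$ is the device of the incompleteness proofs
in~\cite{GLR15,BGGGP20,BGGR21}. The link between countable nondeterminism and
infinite paths in computable trees is classical~\cite{AP86}.

\section{Background on Local Completeness Logic}

\subsection{Integer Programs and Their Abstractions}

Let $V$ be a finite set of variables and $X\ud\bZ^V$ the set of states. We use
the KAT of all relations on $X$, and identify its tests with the subsets of $X$.
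The \emph{atoms} are:
\begin{itemize}
\item \emph{guards}, i.e., Boolean combinations of linear constraints with
integer coefficients, including $\cm0$ (false) and $\cm1$ (true);
\item simultaneous affine assignments with integer coefficients;
\item nondeterministic assignments $z_1,\dots,z_n:={?}$.
\end{itemize}
Terms are given by $t::=a\mid t+t\mid t\cdot t\mid t^*$, where $a$ is an atom.
The \emph{star height} of a term is the nesting depth of its stars. We write
$\sem{t}P$ for the image of $P\subseteq X$ under the relation denoted by $t$.

We identify an \emph{abstract domain} with its closure operator
$A=\gamma\circ\alpha$ on $\wp(X)$. Its elements are the closed sets, and $|A|$ is
their number. The domain is \emph{strict} if $A(\es)=\es$. Read through $\gamma$,
the abstract semantics of~\cite{MR22} is
\begin{align*}
\asem{a}P&\ud A(\sem{a}A(P)), &
\asem{t_1+t_2}P&\ud A(\asem{t_1}P\cup\asem{t_2}P),\\
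\asem{t_1\cdot t_2}P&\ud\asem{t_2}\asem{t_1}P, &
\asem{t^*}P&\ud A\big(\textstyle\bigcup_{n\in\bN}(\asem{t})^nP\big).
\end{align*}
It satisfies $\sem{t}A(P)\subseteq\asem{t}P$. An atom $a$ is \emph{locally
complete} on $P$, written $\mathbb{C}^A_P(a)$, if
$\sem{a}A(P)\subseteq A(\sem{a}P)$. In every domain, $\cm0$ and $\cm1$ are
locally complete on all sets, and all atoms are locally complete on $X$.

We call $A$ \emph{effective} if $A(P)$ is always the union of the sets $A(F)$
with $F\subseteq P$ finite, and the relation $\sigma\in A(F)$ is recursively
enumerable (r.e.) for finite $F$.

\begin{examplebf}[Standard Domains]\label{ex:standard}
The closed sets of the five \emph{standard domains} are $\es$ and the following.
For $\Sign$, they are the products of unions of $\bZ_{<0}$, $\{0\}$ and
$\bZ_{>0}$. For $\Const$, they are the products of singletons and copies of
$\bZ$. For $\Int$, they are the products of intervals. For $\Oct$~\cite{Mine06},
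they are defined by conjunctions of constraints $\pm z\leq n$ and
$\pm z\pm z'\leq n$. For $\Aff$~\cite{Karr76}, they are the sets of integer
points of affine subspaces of $\mathbb{Q}^V$.

All five are strict, countable and effective. Indeed, $\Sign$, $\Const$ and
$\Aff$ have finite height, and $\sigma\in A(F)$ is decidable in them. In $\Int$
and $\Oct$, we have $\sigma\in A(P)$ iff for each of finitely many linear forms
$\ell$ there is $\tau\in P$ with $\ell(\sigma)\leq\ell(\tau)$. \qed
\end{examplebf}

\subsection{The Proof System}

A triple $\tri{P}{t}{Q}$ is \emph{valid} in $A$ if $Q\subseteq\sem{t}P$ and
$\asem{t}P=A(Q)=A(\sem{t}P)$. Since $A(\sem{t}P)\subseteq\asem{t}P$, this is
equivalent to
\begin{equation}\label{eq:valid}
Q\subseteq\sem{t}P\quad\text{and}\quad\asem{t}P\subseteq A(Q).
\end{equation}
In particular, $\tri{P}{t\cdot\cm0}{\es}$ is valid in every domain, and so is
$\tri{P}{t}{X}$ whenever $\sem{t}P=X$.

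\begin{figure}[t]
\begin{framed}
\vspace*{-10pt}
\begin{gather*}
\frac{\mathbb{C}^A_P(a)}{\tri{P}{a}{\sem{a}P}}\ \text{(transfer)}
\\[5pt]
\frac{P'\subseteq P\subseteq A(P')\qquad\tri{P'}{t}{Q'}\qquad
Q\subseteq Q'\subseteq A(Q)}{\tri{P}{t}{Q}}\ \text{(relax)}
\\[5pt]
\frac{\tri{P}{t_1}{R}\quad\tri{R}{t_2}{Q}}{\tri{P}{t_1\cdot t_2}{Q}}\ \text{(seq)}
\qquad
\frac{\tri{P}{t_1}{Q_1}\quad\tri{P}{t_2}{Q_2}}{\tri{P}{t_1+t_2}{Q_1\cup Q_2}}\ \text{(join)}
\\[5pt]
\frac{\tri{P}{t}{R}\quad\tri{P\cup R}{t^*}{Q}}{\tri{P}{t^*}{Q}}\ \text{(rec)}
\qquad
\frac{\tri{P}{t}{R}\quad R\subseteq A(P)}{\tri{P}{t^*}{P\cup R}}\ \text{(iterate)}
\\[5pt]
\frac{\forall n\in\bN.\ \tri{P_n}{t}{P_{n+1}}}{\tri{P_0}{t^*}{\bigcup_nP_n}}\ \text{(limit)}
\end{gather*}
\vspace*{-10pt}
\end{framed}
\caption{Proof system $\LCK_A$ with the rule (limit).}
\label{fig:rules}
\end{figure}

We write $\ptri{P}{t}{Q}$, and call the triple \emph{provable}, if it has a
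well-founded derivation by the rules of Figure~\ref{fig:rules}.\footnote{Figure~1
of~\cite{MR22} prints the last premise of (relax) with $A(Q')$ in place of
$A(Q)$. The form given here is the one used in the soundness proof and in the
other local completeness systems of that paper.} The sets occurring in a
derivation are its \emph{assertions}. As in~\cite{MR22}, they are arbitrary
tests.

\begin{theorem}[Soundness and Completeness~\cite{MR22}]\label{thm:mr}
Every provable triple is valid. If each atom of $t$ is locally complete on all
sets, then every valid triple $\tri{P}{t}{Q}$ is provable.
\end{theorem}

We mostly use soundness in the following form:
\begin{equation}\label{eq:sound}
\ptri{P}{t}{Q}\quad\Rightarrow\quad
Q\subseteq\sem{t}P\subseteq\sem{t}A(P)\subseteq A(Q).
\end{equation}

Milanese and Ranzato also give a system for KATs with a top element, in which
assertions are arbitrary relations. In our model, replacing each relation by its
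codomain turns its derivations into those of Figure~\ref{fig:rules}. The converse
translation only adds a (relax) step after each (transfer). Our results therefore
apply to both formulations.

\subsection{Computable Trees}

A \emph{tree} is a nonempty prefix-closed set of finite sequences of natural
numbers. Hardness always refers to many-one reductions. We use the following
classical results of Kleene, see~\cite[Chapter~16]{Rogers67}.

\begin{proposition}\label{prop:kleene}
There is a uniformly decidable sequence of trees $(T_e)_{e\in\bN}$ such that the
set $\IF\ud\{e\mid T_e\text{ has an infinite path}\}$ is $\Sigma^1_1$-complete,
hence not $\Pi^1_1$. For some $e\in\IF$, no infinite path of $T_e$ is
hyperarithmetical.
\end{proposition}

\section{The Structure of Derivations}

\subsection{Inversion}

Write $P\preceq P'$ for $P\subseteq P'\subseteq A(P)$, which means that
$P\subseteq P'$ and $A(P)=A(P')$. This relation is reflexive, transitive and
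preserved by arbitrary unions. The rule (relax) enlarges preconditions and
shrinks postconditions along $\preceq$.

\begin{lemma}[Inversion]\label{lem:inv}
We have $\ptri{P}{t}{Q}$ iff the condition below that matches $t$ holds.
\begin{enumerate}[{\rm (i)}]
\item For an atom $a$: $\mathbb{C}^A_P(a)$ and $Q\preceq\sem{a}P$.
\item For $t_1\cdot t_2$: there is $R$ with $\ptri{P}{t_1}{R}$ and
$\ptri{R}{t_2}{Q}$.
\item For $t_1+t_2$: there are $Q_1,Q_2$ with $\ptri{P}{t_1}{Q_1}$,
$\ptri{P}{t_2}{Q_2}$ and $Q\preceq Q_1\cup Q_2$.
\item For $s^*$: there are $k\in\bN$ and sets $P_l,R_l$ such that $P_0=P$,
$\ptri{P_l}{s}{R_l}$ for $l\leq k$, $P_{l+1}=P_l\cup R_l$ for $l<k$, and one of
the following holds:
\begin{itemize}
\item[{\rm (I)}] $R_k\subseteq A(P_k)$ and $Q\preceq P_k\cup R_k$;
\item[{\rm (L)}] $\ptri{P_l}{s}{R_l}$ and $P_{l+1}=R_l$ for all $l\geq k$, and
$Q\preceq\bigcup_{l\geq k}P_l$.
\end{itemize}
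\end{enumerate}
The same holds for the system without {\rm (limit)}, with case {\rm (L)} deleted.
\end{lemma}
\begin{proof}
Each condition yields a derivation by the matching rule and (relax). In (iv) we
use (iterate) or (limit), followed by $k$ applications of (rec).

The converse is by induction on the derivation. The conclusions of (transfer),
(seq), (join), (iterate) and (limit) satisfy the conditions directly, the last
two with $k=0$. For (rec), we prepend the first premise to the sequence obtained
from the second.

For (relax), we show that the conditions pass from $(P,Q)$ to $(P',Q')$ when
$P\preceq P'$ and $Q'\preceq Q$. In (i),
$\sem{a}A(P')=\sem{a}A(P)\subseteq A(\sem{a}P)$, which gives both
$\mathbb{C}^A_{P'}(a)$ and $\sem{a}P\preceq\sem{a}P'$. In (ii) and (iii), we apply
(relax) to the two triples and use transitivity. In (iv), we replace $P_l$ by
$P_l\cup P'$ for $l\leq k$. For these indices $P\subseteq P_l$, so that
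$P_l\preceq P_l\cup P'$. Hence the triples remain provable, and (I) or (L) is
preserved. \qed
\end{proof}

Write $P\Vdash_A t$ if $\ptri{P}{t}{Q}$ for some $Q$. By (relax) and
\eqref{eq:sound},
\begin{equation}\label{eq:exact}
\ptri{P}{t}{Q}\ \text{ and }\ P\preceq E\quad\Rightarrow\quad
E\Vdash_A t\ \text{ and }\ Q\preceq\sem{t}E.
\end{equation}
This gives necessary conditions for provability that mention only exact sets of
reachable states.

\begin{corollary}\label{cor:inv}
The following hold in every domain $A$.
\begin{enumerate}[{\rm (a)}]
\item If $P\Vdash_A t$, then $\sem{t}A(P)\subseteq A(\sem{t}P)$.
\item If $P\Vdash_A t_1+t_2$, then $P\Vdash_A t_1$ and $P\Vdash_A t_2$. If
$P\Vdash_A t_1\cdot t_2$, then $P\Vdash_A t_1$ and $\sem{t_1}P\Vdash_A t_2$.
\item Let $P\Vdash_A s^*$ and $E_l\ud\bigcup_{n\leq l}\sem{s}^nP$. Then there is
$k$ such that $E_l\Vdash_A s$ for all $l\leq k$, and either
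$\sem{s}E_k\subseteq A(E_k)$, or $\sem{s}^nE_k\Vdash_A s$ for all $n$.
\end{enumerate}
The same holds without {\rm (limit)}, and then the first alternative of {\rm (c)}
applies.
\end{corollary}
\begin{proof}
Item (a) follows from \eqref{eq:sound}, and (b) from Lemma~\ref{lem:inv} and
\eqref{eq:exact}. For (c), take the sets of Lemma~\ref{lem:inv}(iv). By induction
and \eqref{eq:exact}, for $l\leq k$ we have $P_l\preceq E_l$, $E_l\Vdash_A s$ and
$R_l\preceq\sem{s}E_l$. In case (I),
$\sem{s}E_k\subseteq A(R_k)\subseteq A(P_k)=A(E_k)$. In case (L), the induction
continues with $P_{k+n}\preceq\sem{s}^nE_k$. \qed
\end{proof}

\subsection{Upper Bounds}

In all decision problems, the input is a triple whose pre- and postcondition are
given by guards.

\begin{theorem}[Upper Bounds]\label{thm:upper}
Let $A$ be an effective domain.
\begin{enumerate}[{\rm (i)}]
\item Validity is in $\Pi^0_2$. For $A=\Sign$ and postcondition $\es$, it is
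decidable.
\item Provability is in $\Sigma^1_1$.
\item Provability is in $\Sigma^0_3$ for terms of star height at most one, and
also for the system without {\rm (limit)}. It is in $\Pi^0_2$ for the system
without {\rm (rec)} and {\rm (iterate)}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The operators $A$ and $\sem{a}$ map r.e.\ sets to r.e.\ sets, effectively in
the indices. By induction, so do $\sem{t}$ and $\asem{t}$. Thus \eqref{eq:valid}
consists of two inclusions between r.e.\ sets, and is $\Pi^0_2$. The domain
$\Sign$ is finite, and its elements and all atoms are definable in Presburger
arithmetic. Hence $\asem{t}P$ can be computed and compared with $\es$.

(ii) The relation $\sigma\in A(P)$ is arithmetical in $P$. The class $\Sigma^1_1$
is effectively closed under conjunction, disjunction, number quantifiers and
existential set quantifiers, and a sequence of sets can be coded by one set. So
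Lemma~\ref{lem:inv} gives, by recursion on $t$, a $\Sigma^1_1$ definition of
$\{(P,Q)\mid{}\ptri{P}{t}{Q}\}$ that is computable from $t$.

(iii) Extend terms by an operator $\theta^\dagger$ with
$\sem{\theta^\dagger}\ud\sem{\cm1+\theta}$. We define the \emph{unfoldings} of a
term inductively. An atom unfolds to itself, and sums and products unfold
componentwise. If $\theta$ is an unfolding of $s$, then $\theta^\dagger$ and
$\theta^*$ are unfoldings of $s^*$, and so is $(\cm1+\theta)\cdot\theta'$ for each
unfolding $\theta'$ of $s^*$. A star-free term is its own only unfolding. Let
\begin{align*}
\Ok_a(E)&\ \Leftrightarrow\ \mathbb{C}^A_E(a),\\
\Ok_{\theta_1+\theta_2}(E)&\ \Leftrightarrow\ \Ok_{\theta_1}(E)\wedge\Ok_{\theta_2}(E),\\
\Ok_{\theta_1\cdot\theta_2}(E)&\ \Leftrightarrow\ \Ok_{\theta_1}(E)\wedge\Ok_{\theta_2}(\sem{\theta_1}E),\\
\Ok_{\theta^\dagger}(E)&\ \Leftrightarrow\ \Ok_{\theta}(E)\wedge\sem{\theta}E\subseteq A(E),\\
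\Ok_{\theta^*}(E)&\ \Leftrightarrow\ \forall n.\ \Ok_{\theta}(\sem{\theta}^nE).
\end{align*}
This condition is $\Pi^0_2$, uniformly in $\theta$ and an r.e.\ index of $E$. If
$\theta$ is an unfolding of $t$ and $\Ok_\theta(E)$ holds, then
$\ptri{E}{t}{\sem{\theta}E}$. This follows by induction on the definition of
unfoldings, whose three clauses for $s^*$ correspond to (iterate), (limit) and
(rec).

Conversely, let $\tri{P}{t}{Q}$ be derived under one of the three restrictions.
We claim that there is an unfolding $\theta$ of $t$, built with the clauses of
the permitted rules, such that $P\preceq E$ implies $\Ok_\theta(E)$ and
$Q\preceq\sem{\theta}E$. We use induction on the derivation. The case (transfer)
is the computation in the proof of Lemma~\ref{lem:inv}, and (relax) follows by
transitivity. Let $\theta_1,\theta_2$ be the unfoldings of the premises. For
(seq), (join) and (rec) we take $\theta_1\cdot\theta_2$, $\theta_1+\theta_2$ and
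$(\cm1+\theta_1)\cdot\theta_2$, and use that unions preserve $\preceq$. For
(iterate) we take $\theta_1^\dagger$, as
$\sem{\theta_1}E\subseteq A(R)\subseteq A(P)=A(E)$. If (limit) is applied to
$s^*$, then $s$ is star-free or (limit) is the only loop rule. In both cases each
premise has the unfolding $s$ itself. Then $P_n\preceq\sem{s}^nE$ for all $n$,
and we take $s^*$.

So the triple is derivable iff some permitted unfolding $\theta$ satisfies
$\Ok_\theta(P)$ and $Q\preceq\sem{\theta}P$, which is a $\Sigma^0_3$ condition.
If (limit) is the only loop rule, then $\theta=t$ and the condition is $\Pi^0_2$.
\qed
\end{proof}

\section{A Triple That Requires an Uncountable Domain}\label{sec:uncountable}

Corollary~\ref{cor:inv}(a) propagates precision backwards: if $t$ maps $\sigma$
to a state outside $A(\sem{t}P)$, then $\sigma$ lies outside $A(P)$. We use this
to force infinitely many independent distinctions on the domain. Let $x,y\in V$
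be distinct. For $z\in\{x,y\}$ and a term $t$, define
\begin{align*}
\cm{dec}_z&\ud(z\neq0)\cdot(z:=z-1),\\
\cm{walk}_z(t)&\ud(z=0)\cdot\big((z:=z+1)+(\cm{dec}_z+t)\cdot\cm0\big)^*,\\
\cm{core}&\ud(x=y)\cdot(x:={?})\cdot(x\neq y)\cdot(y:={?})\cdot\big((x=0)+(x:=x-1)\big),\\
\cm{u}&\ud\cm{walk}_x(\cm{walk}_y(\cm{core})).
\end{align*}
The term $\cm u$ mentions only $x$ and $y$, so its subterms also act on subsets
of $\bZ^2$.

Section~\ref{sec:gap} runs $\cm u$ inside another program, and for this reason we
allow its atoms to be replaced. Fix a nonempty set $Z$ of valuations of the
variables other than $x,y$, and let $\iota(S)\ud S\times Z\subseteq X$ for
$S\subseteq\bZ^2$. An \emph{implementation} assigns to each atom $a$ of $\cm u$ a
term $\tilde a$ such that $\sem{\tilde a}\iota(S)=\iota(\sem{a}S)$ for all $S$.
We extend it to subterms of $\cm u$ by substitution. As $\iota$ preserves unions,
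$\sem{\tilde t}\iota(S)=\iota(\sem{t}S)$ for every such subterm $t$.

\begin{lemma}\label{lem:u}
Let $A$ be strict and let $\iota(\bZ^2)\Vdash_A\tilde{\cm u}$ for some
implementation. Then $|A|=2^{\aleph_0}$, and every derivation witnessing this
uses {\rm (limit)}.
\end{lemma}
\begin{proof}
For $S\subseteq\bZ^2$ let
$B(S)\ud\{\sigma\in\bZ^2\mid\iota(\{\sigma\})\subseteq A(\iota(S))\}$, and write
$S\Vdash t$ for $\iota(S)\Vdash_A\tilde t$. The operator $B$ is monotone and
extensive, and $B(\es)=\es$. Moreover, $S'\subseteq B(S)$ iff
$\iota(S')\subseteq A(\iota(S))$. Hence Corollary~\ref{cor:inv} holds for
$\Vdash$, with $B$ in place of $A$.

\smallskip\noindent
\emph{Step 1: one walk.} Write pairs with the coordinate $z$ first. Suppose that
$\bZ\times Y\Vdash\cm{walk}_z(t)$ with $Y\neq\es$. We claim that, for some $k$,
\begin{equation}\label{eq:windows}
J\times Y\Vdash t\quad\text{for all }
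J\in\{[0,l]\mid l\leq k\}\cup\{[n,n+k]\mid n\in\bN\}.
\end{equation}
The loop is entered with $\{0\}\times Y$, and its body $s$ has the semantics of
$z:=z+1$. So Corollary~\ref{cor:inv}(c) applies with $E_l=[0,l]\times Y$ and
gives some $k$. For $l\leq k$ we have $E_l\Vdash\cm{dec}_z$ by (b), and
$\sem{\cm{dec}_z}E_l=E_{l-1}$, where $E_{-1}\ud\es$. Fix $c\in Y$. By (a),
\[
(l+1,c)\in B(E_l)\ \Rightarrow\ (l,c)\in B(E_{l-1})\qquad(0\leq l\leq k).
\]
Since $B(E_{-1})=\es$, it follows that $(k+1,c)\notin B(E_k)$. This excludes the
first alternative of (c), so (limit) is needed. The second alternative, together
with (b), gives \eqref{eq:windows}.

\smallskip\noindent
\emph{Step 2: isolating a point.} Let $n\in\bN$. The family of intervals in
\eqref{eq:windows} contains one with maximum $n$ and one with minimum $n$. By
Step~1 for $z=x$ and $Y=\bZ$, there is an interval $J$ with maximum $n$ such that
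$J\times\bZ\Vdash\cm{walk}_y(\cm{core})$. By Step~1 for $z=y$ and $Y=J$, there is
an interval $J'$ with minimum $n$ such that $J\times J'\Vdash\cm{core}$, where
pairs are again written as $(x,y)$. The guard $x=y$ maps $J\times J'$ to
$\{(n,n)\}$, and the next three atoms map this set to
$D_n\ud(\bZ\setminus\{n\})\times\bZ$. By (b),
\[
D_n\Vdash(x=0)\quad\text{and}\quad D_n\Vdash(x:=x-1).
\]

\noindent
\emph{Step 3: counting.} By (a) for the guard $x=0$, we have
$(0,0)\notin B(D_0)$. By (a) for the decrement, $(n+1,0)\in B(D_{n+1})$ implies
$(n,0)\in B(D_n)$. Hence $(n,0)\notin B(D_n)$ for all $n\in\bN$. Let
$N\subseteq\bN$. If $n\in N$, then $(n,0)\in B(N\times\bZ)$. If
$n\in\bN\setminus N$, then $N\times\bZ\subseteq D_n$, so that
$(n,0)\notin B(N\times\bZ)$. Thus $N\mapsto A(\iota(N\times\bZ))$ is injective.
As $X$ is countable, $|A|=2^{\aleph_0}$. \qed
\end{proof}

\begin{theorem}[No Countable Strict Domain Suffices]\label{thm:uncountable}
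The triple $\tri{X}{\cm u\cdot(x:={?})}{X}$ is valid in every domain and provable
in the identity domain. If $A$ is strict and $\ptri{X}{\cm u\cdot(x:={?})}{Q}$
for some $Q$, then $|A|=2^{\aleph_0}$ and the derivation uses {\rm (limit)}.
\end{theorem}
\begin{proof}
The set $\sem{\cm u}X$ is defined by $x\geq0$. So the whole term maps $X$ to $X$,
and the triple is valid in every domain. It is provable in the identity domain by
Theorem~\ref{thm:mr}. The last claim follows from Corollary~\ref{cor:inv}(b) and
Lemma~\ref{lem:u}, where $\tilde a\ud a$ and $Z$ is the set of all valuations.
\qed
\end{proof}

Adding finitely many predicates to a countable strict domain, and closing under
intersections, yields again a countable strict domain. No such refinement of a
standard domain therefore proves this triple.

\section{Provability Is $\Sigma^1_1$-Hard}\label{sec:main}

\subsection{Hiding a Computation from the Abstract Domain}

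We split $V$ into two \emph{control variables} $c_0,c_1$ and the remaining
\emph{work variables}, which include $x$ and $y$. Let $W$ be the set of
valuations of the work variables. For a \emph{phase} $i\in\{0,1\}$,
$G\subseteq\bZ$ and $S\subseteq W$, let $\lay{G}{S}_i$ be the set of states in
which $c_i\in G$, $c_{1-i}=0$ and the work part belongs to $S$. Define
\[
C_i\ud\lay{\{1,3\}}{W}_i,\qquad H_i(S)\ud C_i\cup\lay{\{2\}}{S}_i.
\]
The computation takes place in the layer $c_i=2$. The \emph{cover} $C_i$ prevents
the domain from seeing it.

\begin{definitionrm}[Ordinary Domain]\label{def:ordinary}
A strict domain $A$ is \emph{ordinary} if:
\begin{enumerate}[{\rm (i)}]
\item there is $G\supseteq\{1,2,3\}$ such that, for both phases $i$ and all
$S\subseteq W$,
\[\lay{G}{S}_i\subseteq A(\lay{\{1,3\}}{S}_i)\subseteq\lay{G}{W}_i;\]
\item $A(C_0\cup C_1)$ contains a state with $c_0\neq0$ and $c_1\neq0$. \qed
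\end{enumerate}
\end{definitionrm}

\begin{examplebf}\label{ex:ordinary}
The standard domains are ordinary. For (i), take $G=\bZ_{>0}$ for $\Sign$,
$G=\bZ$ for $\Const$ and $\Aff$, and $G=\{1,2,3\}$ for $\Int$ and $\Oct$. In each
case $\lay{G}{W}_i$ is closed, and a closed set that contains
$\lay{\{1,3\}}{\{\sigma\}}_i$ also contains $\lay{G}{\{\sigma\}}_i$. For (ii),
$A(C_0\cup C_1)$ contains all states with $(c_0,c_1)$ equal to $(2,0)$ or
$(0,2)$. In each of the five domains it therefore contains those with
$(c_0,c_1)=(1,1)$. \qed
\end{examplebf}

In an ordinary domain, let $\Omega_i\ud\lay{G}{W}_i$. Then $A(C_i)=\Omega_i$ and
$C_i\subseteq H_i(S)\subseteq\Omega_i$, so that
\begin{equation}\label{eq:blind}
A(H_i(S))=\Omega_i\quad\text{for all }S\subseteq W.
\end{equation}

Let $\cm{hv}$ be the nondeterministic assignment to all work variables, and let
$\cm{cover}$ be the guard $c_0+c_1=1\vee c_0+c_1=3$. A \emph{work term} is a term
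that mentions only work variables, so it also acts on subsets of $W$. Its
translation $\widehat w$ is obtained by replacing each atom $a$ with
\[
\widehat a\ud
\begin{cases}
\cm{cover}&\text{if }\sem{a}W=\es,\\
a\cdot(\cm1+\cm{hv}\cdot\cm{cover})&\text{otherwise.}
\end{cases}
\]
The second factor restores the cover if part of it is present.

\begin{lemma}[Hiding]\label{lem:hide}
Let $w$ be a work term, $S\subseteq W$ and $i\in\{0,1\}$.
\begin{enumerate}[{\rm (i)}]
\item $\sem{\widehat w}H_i(S)=H_i(\sem{w}S)$ and
$\sem{\widehat w}\lay{\{2\}}{S}_i=\lay{\{2\}}{\sem{w}S}_i$.
\item If $A$ is ordinary and $S'\subseteq\sem{w}S$, then
$\ptri{H_i(S)}{\widehat w}{H_i(S')}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For atoms this is a direct computation. It extends to all terms because
$H_i$ and $\lay{\{2\}}{\cdot}_i$ preserve nonempty unions.

(ii) By \eqref{eq:blind} and (relax), we may assume $S'=\sem{w}S$. We use
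induction on $w$. Sums, products and stars follow by (join), (seq) and (limit).
For an atom $a$, it suffices to check that each atom of $\widehat a$ is locally
complete on the exact set that reaches it.

The guard $\cm{cover}$ is locally complete on every set $H_i(S'')$, because it
maps both this set and $\Omega_i$ to $C_i$. This settles the case $\sem{a}W=\es$.
Otherwise, let $P\ud\sem{a}H_i(S)$. Then $a$ is locally complete on $H_i(S)$,
since
\[
\sem{a}\Omega_i=\lay{G}{\sem{a}W}_i\subseteq A(\lay{\{1,3\}}{\sem{a}W}_i)\subseteq A(P).
\]
The set $\sem{\cm{hv}}P$ is $H_i(\es)$ or $H_i(W)$, and $A(P)\subseteq\Omega_i$.
Hence $\sem{\cm{hv}}A(P)\subseteq\Omega_i=A(\sem{\cm{hv}}P)$, so $\cm{hv}$ is
locally complete on $P$. Finally, $\cm{cover}$ is locally complete on
$\sem{\cm{hv}}P$, as shown above. \qed
\end{proof}

An arbitrary derivation need not use assertions of the form $H_i(S)$. The
following notion makes sense in every domain. Call $P$ \emph{$i$-shaped} if
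$P\subseteq H_i(W)$ and $C_i\subseteq A(P)$. Let $\rho(P)\subseteq W$ be the set
of work parts of the states of $P$ that satisfy $c_0+c_1=2$. If $P$ is
$i$-shaped, then $P\preceq H_i(\rho(P))$, and every $P'\preceq P$ is $i$-shaped.
The union of two $i$-shaped sets is $i$-shaped. Let $\cm{swap}$ be the assignment
$c_0,c_1:=c_1,c_0$.

\begin{lemma}\label{lem:shape}
Let $A$ be any domain, let $P$ be $i$-shaped, and let $\ptri{P}{t}{Q}$.
\begin{enumerate}[{\rm (i)}]
\item If $\sem{t}=\sem{\widehat w}$ for a work term $w$, then $Q$ is $i$-shaped
and $\rho(Q)\subseteq\sem{w}\rho(P)$.
\item If $t=\cm{swap}$, then $Q$ is $(1-i)$-shaped and $\rho(Q)\subseteq\rho(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), \eqref{eq:sound} and Lemma~\ref{lem:hide}(i) give
$Q\subseteq\sem{t}H_i(\rho(P))=H_i(\sem{w}\rho(P))$ and
$C_i\subseteq\sem{t}C_i\subseteq\sem{t}A(P)\subseteq A(Q)$. Item (ii) follows in
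the same way from $\sem{\cm{swap}}H_i(S)=H_{1-i}(S)$. \qed
\end{proof}

\subsection{A Loop That Forces a Finite Choice}

Let $T$ be the decidable tree consisting of the empty sequence, all sequences
$(e)$, and all concatenations of a pair $(e,n)$ with a member of $T_e$. The node
$(e)$ has infinitely many children, and it lies on an infinite path iff
$e\in\IF$. We write $\nu n$ for the sequence $\nu$ extended by $n$. Fix a
computable bijection between finite sequences and natural numbers. We identify a
node of $T$ with the valuation in $W$ in which $x$ is its code and all other work
variables are $0$.

There is a work term $\cm{ext}$ of star height one such that, for all nodes $\nu$
and $n\in\bN$,
\[
\sem{\cm{ext}}\{\nu[y\mapsto n]\}=
\begin{cases}\{\nu n\}&\text{if }\nu n\in T,\\ \es&\text{otherwise.}\end{cases}
\]
Indeed, the underlying partial function is computed by a counter
machine~\cite{Minsky67} that leaves its result in $x$ and clears the other
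counters. With a variable $\mathit{pc}$ for the current label, where $1$ is the
initial and $0$ the halting label, we take
$\cm{ext}\ud(\mathit{pc}:=1)\cdot m^*\cdot(\mathit{pc}=0)$, where $m$ is the sum
of the guarded instructions of the machine. From now on, $V$ is any fixed finite
set large enough to contain $c_0$, $c_1$ and the variables of $\cm{ext}$.

For a term $\pi$, which we call a \emph{probe}, define
\[
\cm{step}_\pi\ud\widehat{(y:=y+1)}+\widehat{(y=0)}\cdot\pi\cdot\cm0,
\qquad
\cm{round}_\pi\ud\cm{step}_\pi^*\cdot\widehat{\cm{ext}}.
\]
The probe does not affect the semantics: $\cm{step}_\pi$ acts as
$\widehat{(y:=y+1)}$. Thus, for a set $N$ of nodes, $\cm{round}_\pi$ maps
$H_i(N)$ to $H_i(N')$, where $N'$ is the set of all children of nodes in $N$. We
say that $\pi$ is
\begin{itemize}
\item \emph{passable} in $A$ if $H_i(S)\Vdash_A\pi$ for both phases $i$ and all
$S\neq\es$;
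\item \emph{blocking} in $A$ if $H_i(\es)\Vdash_A\pi$ holds for neither phase
$i$.
\end{itemize}

\begin{lemma}[Finite Choice]\label{lem:round}
Let $i\in\{0,1\}$.
\begin{enumerate}[{\rm (i)}]
\item Let $A$ be ordinary and $\pi$ passable in $A$. If $\nu'$ is a child of
$\nu$ in $T$, then $\ptri{H_i(\{\nu\})}{\cm{round}_\pi}{H_i(\{\nu'\})}$.
\item Let $A$ be any domain in which $\pi$ is blocking. Suppose that $P$ is
$i$-shaped, $\rho(P)$ is a finite set of nodes, and $\ptri{P}{\cm{round}_\pi}{Q}$.
Then $\rho(P)\neq\es$, the set $Q$ is $i$-shaped, and $\rho(Q)$ is a finite set of
children of nodes in $\rho(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\nu'=\nu n$ and $S_l\ud\{\nu[y\mapsto j]\mid0\leq j\leq l\}$, so that
$S_0=\{\nu\}$. By Lemma~\ref{lem:hide}, the first summand of $\cm{step}_\pi$
provably leads from $H_i(S_l)$ to $H_i(S_{l+1}\setminus S_0)$. In the second
summand, $\widehat{(y=0)}$ provably leads to $H_i(S_0)$, from which the probe can
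be passed, and $\cm0$ then leads to $\es$. By (join),
\[
\ptri{H_i(S_l)}{\cm{step}_\pi}{H_i(S_{l+1}\setminus S_0)}\qquad\text{for all }l.
\]
We apply (iterate) for $l=n$, whose side condition holds by \eqref{eq:blind}, and
then (rec) for $l=n-1,\dots,0$. This gives
$\ptri{H_i(S_0)}{\cm{step}_\pi^*}{H_i(S_{n+1})}$. Since
$\nu'\in\sem{\cm{ext}}S_{n+1}$, Lemma~\ref{lem:hide} and (seq) complete the
derivation.

(ii) We first observe that
\begin{equation}\label{eq:fresh}
R\text{ is $i$-shaped and }R\Vdash_A\cm{step}_\pi\quad\Rightarrow\quad
\sem{y=0}\rho(R)\neq\es.
\end{equation}
Indeed, $H_i(\rho(R))\Vdash_A\cm{step}_\pi$ by (relax). Corollary~\ref{cor:inv}(b)
and Lemma~\ref{lem:hide}(i) give $H_i(\sem{y=0}\rho(R))\Vdash_A\pi$, and $\pi$ is
blocking.

By Lemma~\ref{lem:inv}, there is $Q'$ with $\ptri{P}{\cm{step}_\pi^*}{Q'}$ and
$\ptri{Q'}{\widehat{\cm{ext}}}{Q}$. Take $k$, $P_l$ and $R_l$ for the first
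triple as in Lemma~\ref{lem:inv}(iv). Since $P_0=P$, \eqref{eq:fresh} shows that
$\rho(P)\neq\es$. Let $M\ud\{\nu[y\mapsto n]\mid\nu\in\rho(P),\,n\in\bN\}$. By
induction and Lemma~\ref{lem:shape}(i), all $P_l$ and $R_l$ are $i$-shaped,
$\rho(P_l)$ and $\rho(R_l)$ are finite subsets of $M$, and $y\geq1$ holds
throughout $\rho(R_l)$.

In case (L) we would have $R_k=P_{k+1}\Vdash_A\cm{step}_\pi$, contrary to
\eqref{eq:fresh}. So case (I) holds, and $Q'\preceq P_k\cup R_k$. Hence $Q'$ is
$i$-shaped and $\rho(Q')$ is a finite subset of $M$. By Lemma~\ref{lem:shape}(i),
$Q$ is $i$-shaped and $\rho(Q)\subseteq\sem{\cm{ext}}\rho(Q')$, which is a finite
set of children of nodes in $\rho(P)$. \qed
\end{proof}

For ordinary domains, a probe with two atoms is enough.

\begin{lemma}\label{lem:pi1}
The probe $\pi_1\ud\cm{hv}\cdot(c_0+c_1=2)$ is passable and blocking in every
ordinary domain $A$. More precisely, $\ptri{H_i(S)}{\pi_1}{\lay{\{2\}}{W}_i}$ for
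all $S\neq\es$.
\end{lemma}
\begin{proof}
Let $S\neq\es$. The atom $\cm{hv}$ maps $H_i(S)$ to $H_i(W)$ and $\Omega_i$ to
itself. The guard maps both $H_i(W)$ and $\Omega_i$ to $\lay{\{2\}}{W}_i$. By
\eqref{eq:blind}, both steps are locally complete. On the other hand,
$\sem{\pi_1}H_i(\es)=\es$ while $\sem{\pi_1}\Omega_i\neq\es$. As $A$ is strict,
Corollary~\ref{cor:inv}(a) shows that $\pi_1$ is blocking. \qed
\end{proof}

\subsection{A Loop That Forces the Rule (limit)}

By \eqref{eq:blind}, the loop $\cm{round}_{\pi_1}^*$ could be closed by (iterate)
after one round. To prevent this, we change phase after each round and add a
guard that is locally incomplete once the two phases are merged:
\[
\cm{lock}\ud(c_0\neq0\wedge c_1\neq0),\qquad
\cm b\ud\cm{round}_{\pi_1}\cdot\cm{swap}+\cm{lock},\qquad
\cm r_1\ud\cm b^*\cdot\cm0.
\]
The term $\cm r_1$ has star height two. Let $I_e\ud H_0(\{(e)\})$. This set is
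defined by a guard that can be computed from $e$.

\begin{theorem}[$\Sigma^1_1$-Completeness]\label{thm:main}
The triples $\tri{I_e}{\cm r_1}{\es}$ are valid in every domain. For every
ordinary domain $A$,
\[
\ptri{I_e}{\cm r_1}{\es}\quad\Leftrightarrow\quad e\in\IF.
\]
Hence provability is $\Sigma^1_1$-hard in every ordinary domain. It is
$\Sigma^1_1$-complete in every effective ordinary domain, in particular in
$\Sign$, $\Const$, $\Int$, $\Oct$ and $\Aff$.
\end{theorem}
\begin{proof}
The triples are valid because $\cm r_1$ ends with $\cm0$.

\smallskip\noindent
$\Leftarrow)$ Let $\nu_0=(e),\nu_1,\dots$ be nodes, each a child of the previous
one. The atom $\cm{swap}$ maps $H_i(S)$ to $H_{1-i}(S)$ and $\Omega_i$ to
$\Omega_{1-i}$, and $\cm{lock}$ maps $\Omega_i$ to $\es$. So both are locally
complete on $H_i(S)$. Lemmas~\ref{lem:round}(i) and~\ref{lem:pi1} then give
\[
\ptri{H_{l\bmod2}(\{\nu_l\})}{\cm b}{H_{(l+1)\bmod2}(\{\nu_{l+1}\})}
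\qquad\text{for all }l.
\]
We conclude by (limit), (transfer) for $\cm0$, and (seq).

\smallskip\noindent
$\Rightarrow)$ The body $\cm b$ has the following property.
\begin{itemize}
\item[$(\ast)$] If $P$ is $i$-shaped, $\rho(P)$ is a finite set of nodes and
$\ptri{P}{\cm b}{R}$, then $\rho(P)\neq\es$, the set $R$ is $(1-i)$-shaped, and
$\rho(R)$ is a finite set of children of nodes in $\rho(P)$.
\end{itemize}
Indeed, by Lemma~\ref{lem:inv} and $\sem{\cm{lock}}P=\es$, there are $Q$ and $R'$
with $\ptri{P}{\cm{round}_{\pi_1}}{Q}$, $\ptri{Q}{\cm{swap}}{R'}$ and
$R\preceq R'$. Now apply Lemmas~\ref{lem:round}(ii), \ref{lem:pi1}
and~\ref{lem:shape}(ii).

Read a derivation of $\tri{I_e}{\cm r_1}{\es}$ upwards from its root. After
finitely many (relax) steps, the left premise of a (seq) step, and finitely many
further (relax) steps, we reach a loop rule. Its conclusion is
$\tri{P}{\cm b^*}{U}$ with $P\preceq I_e$. So $P$ is $0$-shaped and
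$\rho(P)\subseteq\{(e)\}$.

Suppose that this rule is (rec) or (iterate), with first premise
$\tri{P}{\cm b}{R}$. Then $P\cup R\Vdash_A\cm b$. For (rec) this follows from the
second premise and Corollary~\ref{cor:inv}(c), and for (iterate) from
$P\preceq P\cup R$. By $(\ast)$, the set $R$ is $1$-shaped. Thus
$\sem{\cm{lock}}(P\cup R)=\es$ and $A(C_0\cup C_1)\subseteq A(P\cup R)$.
Corollary~\ref{cor:inv}(a,b) now gives
\[
\sem{\cm{lock}}A(C_0\cup C_1)\subseteq\sem{\cm{lock}}A(P\cup R)\subseteq A(\es)=\es,
\]
contrary to Definition~\ref{def:ordinary}(ii).

The rule is therefore (limit), with premises $\tri{U_l}{\cm b}{U_{l+1}}$, where
$U_0=P$ and $U=\bigcup_lU_l$. By induction and $(\ast)$, each $\rho(U_l)$ is a
finite nonempty set of nodes, and each node of $\rho(U_{l+1})$ has its parent in
$\rho(U_l)$. So $\rho(U)$ is an infinite, finitely branching subtree of $T$ with
root $(e)$. By K\"onig's lemma it has an infinite path, and $e\in\IF$.

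\smallskip
The remaining claims follow from Proposition~\ref{prop:kleene},
Theorem~\ref{thm:upper}(ii), and Examples~\ref{ex:standard}
and~\ref{ex:ordinary}. \qed
\end{proof}

By Theorem~\ref{thm:upper}(iii), star height two is optimal for effective
domains. We can now say how far hypothesis (B) can be weakened. In an effective
domain, (B) is itself an arithmetical condition, because it suffices to check it
on finite sets.

\begin{corollary}\label{cor:main}
Let $A$ be an ordinary domain.
\begin{enumerate}[{\rm (i)}]
\item Let $\mathcal H$ be a $\Pi^1_1$ set of triples such that every valid triple
in $\mathcal H$ is provable. Then infinitely many provable triples lie outside
$\mathcal H$.
\item For some $e$, the triple $\tri{I_e}{\cm r_1}{\es}$ is provable, and each of
its derivations contains an assertion that is not hyperarithmetical.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By Theorem~\ref{thm:main}, the set of all $e$ with
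$\tri{I_e}{\cm r_1}{\es}\in\mathcal H$ is a $\Pi^1_1$ subset of $\IF$. If it
missed only finitely many elements, $\IF$ would be $\Pi^1_1$.

(ii) Take $e\in\IF$ such that $T_e$ has no hyperarithmetical infinite path. By
the previous proof, every derivation contains an assertion $U$ such that
$\rho(U)$ is an infinite, finitely branching subtree with root $(e)$. Starting
from the root, always move to the least child in $\rho(U)$ that has infinitely
many descendants in $\rho(U)$. This path is arithmetical in $U$, and deleting its
first two entries gives an infinite path of $T_e$. Hence $U$ is not
hyperarithmetical. \qed
\end{proof}

In particular, the system loses theorems if assertions are restricted to
first-order arithmetic, although that language expresses all the strongest
postconditions of its own assertions.

\section{Letting the Prover Choose the Domain}\label{sec:gap}

The probe $\pi_1$ relies on one specific imprecision, which a refinement can
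remove. We now replace it by a probe that is blocking in every countable strict
domain. It runs the program $\cm u$ of Section~\ref{sec:uncountable} in the layer
$c_0=2$, and supplies the cover only if the hidden computation has a surviving
state. Let $\cm{any}$ be the nondeterministic assignment to all variables, and
define
\[
\cm g\ud\cm{any}\cdot(c_0=2\wedge c_1=0)+
\pi_1\cdot\cm{any}\cdot\big((c_0=1\vee c_0=3)\wedge c_1=0\big),
\qquad
\pi_2\ud\cm g\cdot\widehat{\cm u}.
\]
The atom $\cm{any}$ maps every nonempty set to $X$, and every atom is locally
complete on $X$. Hence, in every domain and for every guard $\varphi$,
\begin{equation}\label{eq:any}
\ptri{P}{\cm{any}\cdot\varphi}{\sem{\varphi}X}\qquad\text{whenever }P\neq\es.
\end{equation}

\begin{lemma}\label{lem:pi2}
The probe $\pi_2$ is passable in every ordinary domain. It is blocking in every
strict domain with fewer than $2^{\aleph_0}$ elements.
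\end{lemma}
\begin{proof}
Let $A$ be ordinary and $S\neq\es$. By \eqref{eq:any} and Lemma~\ref{lem:pi1},
the two summands of $\cm g$ provably lead from $H_i(S)$ to $\lay{\{2\}}{W}_0$ and
to $C_0$, respectively. So $\ptri{H_i(S)}{\cm g}{H_0(W)}$, and
$H_0(W)\Vdash_A\widehat{\cm u}$ by Lemma~\ref{lem:hide}(ii).

Now let $A$ be strict and suppose that $H_i(\es)\Vdash_A\pi_2$. Since
$\sem{\cm g}H_i(\es)=\lay{\{2\}}{W}_0$, Corollary~\ref{cor:inv}(b) gives
$\lay{\{2\}}{W}_0\Vdash_A\widehat{\cm u}$. Let $Z$ consist of the valuations of
$V\setminus\{x,y\}$ with $c_0=2$ and $c_1=0$. Then
$\iota(\bZ^2)=\lay{\{2\}}{W}_0$, and $a\mapsto\widehat a$ is an implementation by
Lemma~\ref{lem:hide}(i). Lemma~\ref{lem:u} yields $|A|=2^{\aleph_0}$. \qed
\end{proof}

The guard $\cm{lock}$ also relies on a specific imprecision. We drop it, and use
the postcondition to force (limit). Let $\cm{hv}'$ be the nondeterministic
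assignment to all work variables except $y$, and define
\begin{gather*}
\cm f\ud(y:={?})\cdot(y\leq x)\cdot\cm{hv}',\qquad
\cm{fin}\ud\widehat{\cm f}\cdot\big(\cm1+\cm{any}\cdot(c_0\neq2\vee c_1\neq0)\big),\\
\cm r_2\ud\cm{round}_{\pi_2}^*\cdot\cm{fin}.
\end{gather*}
A set $N$ of nodes has unbounded codes iff it is infinite, so $\sem{\cm f}N=W$
iff $N$ is infinite. Moreover,
$\sem{\cm{fin}}H_0(N)=X\setminus\lay{\{2\}}{W\setminus\sem{\cm f}N}_0$. Therefore
\begin{equation}\label{eq:fin}
\sem{\cm{fin}}H_0(N)=X\quad\Leftrightarrow\quad N\text{ is infinite}.
\end{equation}

\begin{theorem}[Hardness under Change of Domain]\label{thm:gap}
The triples $\tri{I_e}{\cm r_2}{X}$ are valid in every domain.
\begin{enumerate}[{\rm (i)}]
\item If $e\in\IF$, the triple is provable in every ordinary domain.
\item If $e\notin\IF$, it is provable in no strict domain with fewer than
$2^{\aleph_0}$ elements.
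\end{enumerate}
Hence, for every class $\mathcal D$ of countable strict domains that contains an
ordinary domain, provability in some member of $\mathcal D$ is $\Sigma^1_1$-hard.
\end{theorem}
\begin{proof}
The loop maps $I_e$ to $H_0(N_e)$, where $N_e$ consists of $(e)$ and its
descendants. This set is infinite. So $\sem{\cm r_2}I_e=X$ by \eqref{eq:fin}, and
the triple is valid in every domain.

(i) Let $N$ be the set of nodes of an infinite path starting at $(e)$.
Lemmas~\ref{lem:round}(i) and~\ref{lem:pi2} and the rule (limit) give
$\ptri{I_e}{\cm{round}_{\pi_2}^*}{H_0(N)}$. Lemma~\ref{lem:hide}(ii) gives
$\ptri{H_0(N)}{\widehat{\cm f}}{H_0(W)}$. By \eqref{eq:any} and (join), the last
factor of $\cm{fin}$ provably leads from $H_0(W)$ to $X$.

(ii) Let the triple be provable in a strict domain $A$ with $|A|<2^{\aleph_0}$.
By Lemma~\ref{lem:inv} and \eqref{eq:sound}, there is $Q\subseteq H_0(N_e)$ with
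$\ptri{I_e}{\cm{round}_{\pi_2}^*}{Q}$ and $\sem{\cm{fin}}Q=X$. Since
$Q\subseteq H_0(\rho(Q))$, the set $\rho(Q)$ is infinite by \eqref{eq:fin}.

Take $k$, $P_l$ and $R_l$ as in Lemma~\ref{lem:inv}(iv). The probe $\pi_2$ is
blocking by Lemma~\ref{lem:pi2}. By induction and Lemma~\ref{lem:round}(ii), all
$P_l$ and $R_l$ are $0$-shaped, and $\rho(P_l)$ and $\rho(R_l)$ are finite subsets
of $N_e$. Case (I) would make $\rho(Q)$ finite, so case (L) holds. By
Lemma~\ref{lem:round}(ii) again, for $l\geq k$ the finite set $\rho(P_l)$ is
nonempty and contains the parent of each node of $\rho(P_{l+1})$. K\"onig's lemma
gives an infinite path in $N_e$, so $e\in\IF$. \qed
\end{proof}

For instance, $\mathcal D$ may be the class of finite refinements of $\Sign$, or
the class of all countable strict domains.

\section{Conclusion}

Under global completeness, $\LCK$ with (limit) proves exactly the valid
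triples~\cite{MR22}. We have shown that, without this hypothesis, the two notions
are far apart for integer programs and the standard numerical domains: validity
is in $\Pi^0_2$, while provability is $\Sigma^1_1$-complete. No $\Pi^1_1$
hypothesis gives an optimal completeness theorem for these rules, and the freedom
to choose a countable strict domain neither restores completeness nor removes the
lower bound.

The following questions are not settled here.
\begin{itemize}
\item Our reduction uses all three loop rules. What is the exact complexity of
the two systems that combine (limit) with only one of (rec) and (iterate)?
\item Theorem~\ref{thm:main} needs an ordinary domain. Is provability
$\Sigma^1_1$-hard, for the same atoms, in every countable strict domain?
\item We keep the domain fixed throughout a derivation. Do analogues of
Theorems~\ref{thm:uncountable} and~\ref{thm:gap} hold for the rules
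of~\cite{ABG23}, when all the domains used are countable?
\end{itemize}

\end{document}
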